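# Affine-Tube Recovery: A Short Proof by Exchanging One Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

An injective affine map cannot improve linear separability, but it can prepare the data for an activation that does. The Affine-Tube Recovery theorem of Wei, Qi, Yang, and Shen quantifies this effect for gated activations, with explicit width and scaling. Its original proof passes through eight auxiliary results. We prove the whole theorem directly, with the same constants. Exchanging one coordinate between a target sample and a competing sample turns their score gap into a difference of two unweighted sums. One estimate of this difference yields both scaling conditions, the projection certificate, and the separability gain. The multiclass statement follows at once, and the gain also holds for activations outside the original class, such as ELU.

## 1 Introduction

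A neural layer applies an affine map and then a coordinatewise activation. How many more competing samples can a linear readout reject after such a layer, if it must keep every sample of a target class?

Wei et al. (2026) study this question through the directional linear separability measure (D-LSM) of finite collections $A,B\subset\mathbb R^d$:

$$
s(A,B):=1-\frac1{|A|}\min_{H\supseteq A}|B\cap H|, \tag{1}
$$

with the minimum taken over closed affine halfspaces. Their main constructive result is Affine-Tube Recovery (their Theorem 3.7). It builds a layer that keeps all earlier exclusions and also excludes the competing samples lying in a thin tube away from $A$.

The original proof first develops a theory of certificates. It encloses the activation in a three-region envelope, converts the envelope into projection bounds, and converts those into a D-LSM gain relative to an optimal halfspace. It then shows that the construction has a suitable optimal halfspace and passes the certificate.

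We instead compare one target sample with one competing sample, using only a coarse interval for each output coordinate. This interval contains the activation value and both envelope endpoints by inspection. The certificate and the actual separation thus become two instances of one inequality.

The contributions are:

- **One comparison.** A coordinate exchange replaces the separate estimates for target, recovered, and previously excluded samples.
- **No intermediate certificate theory.** The proof never needs to show that the envelope encloses the activation. It uses neither monotonicity of the gate nor optimality of the lifted halfspace.
- **Full strength.** Every conclusion is retained, including the certificate, affine invariance, and the multiclass extension.

## 2 Related Work

**Directional separability.** The measure, construction, envelope, and scaling thresholds used here are all due to Wei et al. (2026). Theirs is the only earlier proof of the theorem that we know. Its paired-coordinate estimate already applies coarse bounds to the envelope endpoints, and our argument builds on that step. Appendix B.3 compares the two proofs.

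**Nonlinear transformations and separability.** Rectifying both $g$ and $-g$ appears in An et al. (2015) and in the concatenated ReLU of Shang et al. (2016). Troost et al. (2018) extend the separation results of An et al. to other activations by bounding the activated coordinates and separating with their sum. We also use both devices.

**Interval certificates.** Bounding a linear score over a box of possible activation values is the principle of interval bound propagation (Gowal et al., 2018). Here the box is chosen large enough to contain the true output and the points that define the certificate.

## 3 Affine-Tube Recovery: Geometry and Guarantees

### 3.1 D-LSM and the Supporting Halfspace

The collections $A$ and $B$ are finite and nonempty. Samples are counted with multiplicity, also after a map is applied.

Fix a halfspace that attains the minimum in (1) and whose boundary touches $A$. One exists, because sliding a boundary toward $A$ admits no new samples. Write it as $\{q\le0\}$, where

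$$
q(x):=u^\top x-\max_{a\in A}u^\top a,\qquad \|u\|_2=1 .
$$

The admitted and excluded competitors are

$$
B_a:=\{b\in B:q(b)\le0\},\qquad B_b:=\{b\in B:q(b)>0\},
$$

so that $s(A,B)=1-|B_a|/|A|$.

### 3.2 Gated Activations and Their Certificates

Let $\rho(t)=t\sigma(t)$, where $\sigma:\mathbb R\to[0,1]$ is nondecreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Suppose that $\rho$ attains its minimum $\mu\le0$ at $\tau\le0$, and put $\alpha:=\inf_{t>0}\sigma(t)$. ReLU, GELU, and SiLU are examples. On vectors, $\rho$ acts coordinatewise.

The following notation is needed only to state the certificate. The envelope endpoints are

$$
(\ell(t),r(t)):=
\begin{cases}
(\alpha t,\ t), & t\ge0,\\
(\max\{t,\mu\},\ \min\{0,\mu+t-\tau\}), & \tau\le t<0,\\
(\mu,\ 0), & t<\tau .
\end{cases}
$$

For a direction $w$, a point $z$, and a finite collection $S$, set

$$
L_w(z):=\sum_j\min\{w_j\ell(z_j),w_jr(z_j)\},\qquad
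U_w(z):=\sum_j\max\{w_j\ell(z_j),w_jr(z_j)\},
$$

and $\bar h_S(w):=\max_{z\in S}U_w(z)$.

### 3.3 Preservation, Recovery, and D-LSM Gain

**Theorem 3.1 (Affine-Tube Recovery; Wei et al., 2026, Theorem 3.7).** *Given $m\ge1$ affine functions $g_k(x)=p_k^\top x+\beta_k$, put*

$$
D(x):=\sum_{k=1}^m|g_k(x)|,\qquad D_A:=\min_{a\in A}D(a),\qquad R:=\{b\in B_a:D(b)\le\varepsilon\},
$$

*where $0\le\varepsilon<\alpha D_A$. Let $\kappa,\lambda>0$ satisfy*

$$
\kappa>\frac{-(m+1)\mu}{\alpha D_A-\varepsilon},\qquad
\lambda>\frac{\kappa D(b)-\alpha\kappa D_A-m\mu}{\alpha q(b)}\quad\text{for all }b\in B_b. \tag{2}
$$

*If $h\ge1+2m+d-\dim\operatorname{span}\{u,p_1,\dots,p_m\}$, then the list*

$$
\lambda q,\ \ \kappa g_1,\ -\kappa g_1,\ \dots,\ \kappa g_m,\ -\kappa g_m \tag{3}
$$

*extends by linear and zero coordinates to an affine map $T(x)=Mx+c$ into $\mathbb R^h$ with $\operatorname{rank}M=d$. Put*

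$$
v:=(1,\underbrace{-1,\dots,-1}_{2m},0,\dots,0),\qquad \widetilde u:=v/\sqrt{1+2m}.
$$

*Every affine map $T$ of rank $d$ that begins with (3) has the following properties.*

1. ***Certificate.*** *$L_{\widetilde u}(T(b))>\bar h_{T(A)}(\widetilde u)$ for all $b\in B_b\cup R$.*
2. ***Preservation and recovery.*** *A halfspace with outward normal $\widetilde u$ contains $\rho(T(A))$ and excludes all of $\rho(T(B_b\cup R))$.*
3. ***Gain.***
$$
s\big(\rho(T(A)),\rho(T(B))\big)\ \ge\ s(T(A),T(B))+\frac{|R|}{|A|}\ =\ s(A,B)+\frac{|R|}{|A|}.
$$

The original statement also assumes $\|p_k\|_2=1$ and $R\ne\varnothing$. Neither assumption is needed.

The idea is that $v$ has just one positive entry. If two output vectors trade that coordinate, their score gap along $v$ becomes the difference of two plain coordinate sums. The complete proof is in Appendix B.1.

**Corollary 3.2 (Multiclass Recovery; Wei et al., 2026, Corollary 3.8).** *Let $A_1,\dots,A_K$ be classes, with $K\ge2$, and let $B_i:=\bigsqcup_{j\ne i}A_j$. Suppose that each pair $(A_i,B_i)$ meets the hypotheses of Theorem 3.1 for a common activation, with $m_i$ tube functions and recovery set $R_i$. Let $V$ be the span of all the supporting normals and tube normals. For every $h\ge K+2\sum_im_i+d-\dim V$, the $K$ lists (3) extend by linear and zero coordinates to one affine map $T:\mathbb R^d\to\mathbb R^h$ of rank $d$ such that, for all $i$,*

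$$
s\big(\rho(T(A_i)),\rho(T(B_i))\big)\ge s(T(A_i),T(B_i))+\frac{|R_i|}{|A_i|}=s(A_i,B_i)+\frac{|R_i|}{|A_i|}.
$$

**Corollary 3.3 (Other Activations).** *Fix any constants $0<\alpha\le1$ and $\mu\le0$. Parts 2 and 3 of Theorem 3.1, and Corollary 3.2, hold for every function $\rho$ with $\alpha t\le\rho(t)\le t$ for $t\ge0$ and $\mu\le\rho(t)\le0$ for $t<0$.*

For example, ELU (Clevert et al., 2015) equals $t$ for $t\ge0$ and $e^t-1$ for $t<0$. It has no minimum, so the original statement does not cover it. Corollary 3.3 applies with $\alpha=1$ and $\mu=-1$. Both corollaries are proved in Appendix B.2.

## 4 Conclusion

Affine-Tube Recovery follows from one comparison of coordinate sums, together with elementary linear algebra. The two scaling conditions make that comparison strict on the two sides of the original boundary. The certificate and the separability gain are then obtained side by side, so no theory connecting them is required.

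## Appendix A: Limitations

The original proof is already elementary. The simplification lies in removing its intermediate results and merging its estimates. The width and scaling thresholds are not improved. The certificate theory of Wei et al. also has a separate use, for representations that are given rather than constructed. We bypass that theory and do not replace it in that role.

## Appendix B: Preservation and Recovery

### B.1 Proof of Affine-Tube Recovery

*Proof.* Call a number a *response* to $t$ if it lies in

$$
J(t):=\begin{cases}[\alpha t,\,t], & t\ge0,\\ [\mu,\,0], & t<0,\end{cases}
$$

and use the same word coordinatewise for vectors. The value $\rho(t)$ is a response to $t$, by $0\le\sigma\le1$ and the definitions of $\alpha$ and $\mu$. So are $\ell(t)$ and $r(t)$: for $\tau\le t<0$ their formulas put them in $[\mu,0]$, and otherwise they are the endpoints of $J(t)$.

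Let $P(z)$ be the sum of the positive entries of a vector $z$, and let $N(z)$ be the number of its negative entries. Adding the intervals shows that every response $y$ to $z$ satisfies

$$
\alpha P(z)+\mu N(z)\ \le\ \sum_jy_j\ \le\ P(z). \tag{4}
$$

**The exchange.** Take $a\in A$ and $b\in B_b\cup R$. Let $y$ and $y'$ be any responses to $T(a)$ and $T(b)$, respectively. With coordinates numbered from $0$,

$$
v^\top(y'-y)=(y'_0+y_1+\dots+y_{2m})-(y_0+y'_1+\dots+y'_{2m}).
$$

The two brackets are sums of responses to

$$
\big(\lambda q(b),\pm\kappa g_1(a),\dots,\pm\kappa g_m(a)\big)
\quad\text{and}\quad
\big(\lambda q(a),\pm\kappa g_1(b),\dots,\pm\kappa g_m(b)\big).
$$

A pair $\pm t$ contributes $|t|$ to $P$ and at most $1$ to $N$. Since $q(a)\le0$, $D(a)\ge D_A$, and $\mu\le0$, inequality (4) gives

$$
v^\top(y'-y)\ \ge\ \alpha\big(\lambda\max\{q(b),0\}+\kappa D_A\big)+\mu\big(m+\mathbf 1_{q(b)<0}\big)-\kappa D(b)\ >\ 0. \tag{5}
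$$

For $b\in B_b$, the last inequality is the condition on $\lambda$ in (2). For $b\in R$, the middle expression is at least $\kappa(\alpha D_A-\varepsilon)+(m+1)\mu$, which is positive by the condition on $\kappa$.

**Two choices of response.** First choose each coordinate to be the envelope endpoint selected by the maximum in $U_v(T(a))$, for $y$, or by the minimum in $L_v(T(b))$, for $y'$. Then (5) says $L_v(T(b))>U_v(T(a))$. Maximizing over $a$ and dividing by $\|v\|_2$ proves part 1.

Next choose $y=\rho(T(a))$ and $y'=\rho(T(b))$. By (5), the halfspace

$$
\{z:v^\top z\le\max_{a\in A}v^\top\rho(T(a))\}
$$

proves part 2. It admits at most $|B_a|-|R|$ competitors, so the D-LSM after activation is at least $s(A,B)+|R|/|A|$.

**The affine stage.** To construct $T$, append to (3) the linear forms given by a basis of $\operatorname{span}\{u,p_1,\dots,p_m\}^\perp$, and pad with zeros to width $h$. The rows of $M$ then span $\mathbb R^d$.

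Finally, (1) minimizes $|\{b\in B:f(b)\ge0\}|$ over affine functions $f$ that are nonnegative on $A$. Allowing constant functions changes nothing, since a feasible constant admits all of $B$. When $\operatorname{rank}M=d$, the map $M^\top$ is onto, so $f\circ T$ runs through all affine functions on $\mathbb R^d$ as $f$ runs through those on $\mathbb R^h$. Hence $s(T(A),T(B))=s(A,B)$, which completes part 3. ∎

**Remark B.1 (The lifted normal).** Wei et al. call $\widetilde u$ the lifted outward normal. Indeed, $v^\top T(x)=\lambda q(x)$, so $\{z:\widetilde u^\top z\le0\}$ supports $T(A)$ and admits exactly the competitors $T(B_a)$. It is optimal by the equality in part 3. The proof above does not use this fact.

### B.2 Proofs of the Extensions

*Proof of Corollary 3.2.* Concatenate the $K$ lists, append the linear forms given by a basis of $V^\perp$, and pad with zeros. The resulting map has rank $d$. For each $i$, move the $i$-th list to the front and apply Theorem 3.1. Reordering coordinates commutes with $\rho$ and does not change $s$. ∎

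*Proof of Corollary 3.3.* The proofs of parts 2 and 3 use only one property of the activation, namely $\rho(t)\in J(t)$. Corollary 3.2 uses only part 3. ∎

### B.3 Comparison with the Original Proof

The numbers in the left column refer to Wei et al. (2026).

| Ingredient of the original proof | Treatment here |
|---|---|
| Monotonicity of $\rho(t)-t$ on $t\le0$, and the enclosure $\ell\le\rho\le r$ (Lemmas C.1 and 3.4) | Not needed; $\rho(t),\ell(t),r(t)\in J(t)$ is read from the definitions |
| Projection bounds $L_w\le w^\top\rho\le U_w$ (Lemma D.1) | Not needed |
| Passage from certificate to exclusion to gain (Proposition 3.5 and Theorem 3.6) | Exclusion is an instance of (5), and the gain is read from (1) |
| Cancellation before activation and optimality of the lifted halfspace (Appendix D.4) | Not needed |
| Paired bounds, expansions of $L$ and $U$, and separate estimates on $A$, $R$, and $B_b$ (Appendix D.4) | The sum bound (4) and one exchange |
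| Linear invariance, translation invariance, and their composition (Lemmas B.1 and B.2, Theorem 3.3) | Both minima range over the same functions |

On $R$ and on $B_b$, inequality (5) yields the two gap bounds of the original proof. This is why the thresholds (2) are unchanged.
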